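\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[hidelinks]{hyperref}

\newcommand{\1}{\mathds 1}
\newcommand{\real}{\mathbb R}
\newcommand{\w}{\omega}
\newcommand{\X}{\mathcal X}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Dc}{\mathcal D}
\newcommand{\iu}{\mathrm i}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Sin}{\mathbf{sin}}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
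\newtheorem{assumption}[theorem]{Assumption}
\allowdisplaybreaks

\begin{document}

\title{A sharp anticipation threshold for frequency-driven electricity markets with uncertain bidding behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers real-time price bidding coupled with the nonlinear swing dynamics of a lossless power network. Stegink, Cherukuri, De Persis, van der Schaft and Cort\'es proved local convergence to an efficient equilibrium when every generator obeys a prescribed bid update with a constant gain. We replace this update by a class of behaviors that includes rules with memory and gains varying arbitrarily between positive bounds. In return, the system operator extrapolates each bid over a horizon. For strongly convex costs and a secure, regular optimal dispatch, we prove local convergence for all behaviors in the class and all operator gains, provided that each horizon exceeds a closed-form threshold. For variable-gain bids, and hence for the original mechanism, the convergence is exponential even without strict complementarity. Under strict complementarity the threshold is sharp at every producing generator: below it, some operator gains and some behavior in the class cause instability. Finally, for variable-gain bids, a logarithmically growing horizon gives local convergence without any knowledge of the generators' private data.
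\end{abstract}

\section{Introduction}

A market that clears on the time scale of the frequency dynamics is part of the control loop of the power grid. The independent system operator (ISO) designs only one half of this controller, namely the rule that turns bids and frequency measurements into setpoints. The other half, the way in which bids are revised, belongs to competing generators. One can expect a generator to raise its price when it is asked to produce more than it wants to, and to lower it otherwise. One can hardly expect it to do so at a speed that never changes, or without regard to the past. We therefore ask what the ISO has to do in order to guarantee economic dispatch and frequency regulation for a whole class of bidding behaviors.

\subsubsection*{Literature review}
The coupling of price dynamics with power system dynamics goes back to~\cite{alvarado}. See~\cite{unifying} for an energy-based analysis and~\cite{liu} for a recent design in which prices are computed from frequency measurements. In these works the generators are price-takers. Our starting point is~\cite{source}, where they set prices in a Bertrand game. Its main result~\cite[Theorem~V.3]{source} states that a projected bidding process, interconnected with the swing equations, converges locally to an efficient Nash equilibrium with zero frequency deviation. Each generator follows a gradient law with a constant gain, and no rate is given. The journal version~\cite{journal} adds line limits for networks with edge-disjoint cycles. A strict Lyapunov function is constructed in~\cite{hybrid} for the dynamics without nonnegativity constraints, and is used there to justify sufficiently fast sampled implementations. For linearized power flows with line limits, \cite{you} proves global convergence when the generators use constant-gain gradient play or best responses that are aligned with a common Lagrangian, and stabilizes one misaligned rule by regularization. Robustness of iterative bidding to perturbed updates is studied in~\cite{cherukuri}, without network dynamics.

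Several of our tools come from elsewhere. Anticipation of payoffs is a known device in learning in games~\cite{shamma,fox}, and \cite{hankins,jeng} treat it for broad classes of learning rules in population games. Phase lead is added to primal-dual dynamics in~\cite{yamashita} to dispense with strict convexity, and parametric resonance in primal-dual learning is analyzed in~\cite{baelde}. We describe bidding behaviors by an integral quadratic constraint in the sense of~\cite{megretski}. Our Lyapunov function extends that of~\cite{source}, in particular by a term of Lur'e--Popov type~\cite{khalil}.

\subsubsection*{Statement of contributions}
We allow the time constant with which generator $i$ revises its bid to vary arbitrarily in an interval $[\tau_i^-,\tau_i^+]\subset\real_{>0}$. More generally, we allow rules with memory that satisfy this restriction in an integral sense and that raise any bid lying below the lowest marginal cost. The ISO runs the mechanism of~\cite{source} with the bid $b_i$ replaced by $b_i+\alpha_i\dot b_i$. We assume smooth, strongly convex costs $C_i$ and a secure optimal dispatch $P^*$. We also admit linear dispatch constraints, such as generation and flow limits, under a linear independence condition. The decisive quantity is
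\begin{equation}\label{eq:threshold}
 \alpha_i^*:=\tfrac14\,C_i''(P_i^*)\Big(\sqrt{\tau_i^+}-\sqrt{\tau_i^-}\Big)^2 .
\end{equation}

Theorem~\ref{thm:main} shows that, if $\alpha_i>\alpha_i^*$ whenever $\tau_i^-<\tau_i^+$, then the efficient equilibria are locally asymptotically stable for all these behaviors and all values of the other ISO gains. For variable-gain bids the convergence is exponential, uniformly over the behaviors, although the equilibria may form a continuum and strict complementarity may fail. The case $\tau_i^-=\tau_i^+$, $\alpha_i=0$ recovers \cite[Theorem~V.3]{source} and adds to it an exponential rate on an explicit region.

Theorem~\ref{thm:sharp} is a converse that holds on every network, under strict complementarity. If $\alpha_j<\alpha_j^*$ at one producing generator, then for some ISO gains a moving-average rule is destabilizing. If $\alpha_j<\alpha_j^*/4$, a periodic gain suffices. Thus the guarantee of~\cite{source}, which covers all ISO gains, does not survive an arbitrarily small variation of the gain of one producer. Nor can a proper stable filter of the bid replace the derivative term.

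Since~\eqref{eq:threshold} involves private data, we also show in Theorem~\ref{thm:schedule} that a horizon growing like $\log t$ gives local convergence for variable-gain bids, whatever the costs and the intervals are. The price is a factor $\log t$ in the exponent. We do not claim global convergence.

\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $\1$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, and $a_+=\max\{a,0\}$. For $b\ge0$, the projection $[a]_b^+$ equals $a$ if $b>0$ and $a_+$ if $b=0$. It acts componentwise on vectors, as does $\Sin$. The expression $0\le u\perp v\ge0$ means $u\ge0$, $v\ge0$ and $u^Tv=0$. We write $X\lesssim Y$ if $X\le KY$ for a constant $K$ that depends neither on time nor on the trajectory considered. Relations involving time derivatives hold almost everywhere.

\section{Power network model and dynamics}

We use the model of~\cite{source}. The network is a connected graph with $n$ buses, $m$ lossless lines and incidence matrix $D\in\real^{n\times m}$. Bus $i$ has a generator with output $P_i\ge0$ and a constant load $P_{di}\ge0$. Let $\delta$ be the vector of voltage angles, $\theta=D^T\delta\in\im D^T$ that of the angle differences across the lines, and $\w$ that of the frequency deviations. The swing equations read
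\begin{equation}\label{eq:swing}
 \dot\theta=D^T\w,\qquad M\dot\w=-D\Gamma\Sin\theta-A\w+P-P_d .
\end{equation}
The inertia matrix $M$, the damping matrix $A$ and the matrix of line coefficients $\Gamma=\diag(\gamma_1,\dots,\gamma_m)$ are diagonal and positive definite.

\section{Problem description}

This section introduces the dispatch problem, the market game and the class of bidding behaviors.

\subsection{ISO-generator coordination}

The cost $C_i$ of generator $i$ is twice continuously differentiable on $\real_{\ge0}$, with $\inf C_i''>0$ and $c_i:=C_i'(0)\ge0$. With $C(P)=\sum_iC_i(P_i)$, the economic dispatch problem is
\begin{equation}\label{eq:ED}
 \text{minimize}\quad C(P)\qquad\text{subject to}\quad \1^TP=\1^TP_d,\quad HP\le F,\quad P\ge0 .
\end{equation}
The constraints $HP\le F$ are optional and are absent in~\cite{source}. They can express generation limits, or line limits in the DC approximation as in~\cite{you}. We assume that $\1^TP_d>0$ and that~\eqref{eq:ED} is feasible. Its unique optimizer $P^*$ is characterized by the existence of multipliers $\lambda^*,\eta^*$ such that, with the nodal prices $p^*:=\1\lambda^*-H^T\eta^*$ and the slacks $s^*:=F-HP^*$,
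\begin{equation}\label{eq:KKT}
 \1^TP^*=\1^TP_d,\qquad 0\le P^*\perp\nabla C(P^*)-p^*\ge0,\qquad 0\le\eta^*\perp s^*\ge0 .
\end{equation}
We call the elements of $\Pc:=\{i:P_i^*>0\}$ \emph{producers}, and the rows $H_k$ with $s_k^*=0$ \emph{binding}. The following is assumed throughout.

\begin{assumption}[Security and regularity]\label{ass}
(i) There is $\bar\theta\in\im D^T\cap(-\pi/2,\pi/2)^m$ with $D\Gamma\Sin\bar\theta=P^*-P_d$. (ii) The row $\1^T$ and the binding rows of $H$, restricted to the columns in $\Pc$, are linearly independent.
\end{assumption}

Part (i) is the security constraint of~\cite{source}. Part (ii) makes the multipliers unique and holds automatically when $H$ is absent. We speak of \emph{strict complementarity} if $c_i>p_i^*$ for all $i\notin\Pc$ and $\eta_k^*>0$ for all binding rows. This property is used only in Section~\ref{sec:sharp}.

\subsection{Market game and bidding behaviors}

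The costs are private. Generator $i$ announces a price $b_i\ge0$ and earns $b_iP_i-C_i(P_i)$. The output that maximizes this profit is
\[
 S_i(b_i):=\begin{cases}(C_i')^{-1}(b_i)&\text{if } b_i\ge c_i,\\ 0&\text{if } b_i<c_i,\end{cases}
\]
and $S_i$ is nondecreasing and Lipschitz. In the static market game, the ISO minimizes the payment $b^TP$ over the feasible set of~\eqref{eq:ED}. Following~\cite{source}, a bid $\bar b$ is \emph{efficient} if $P^*$ is such a minimizer and $P_i^*=S_i(\bar b_i)$ for all $i$. It is an \emph{efficient Nash equilibrium} if, in addition, no generator can earn more than it does at $(\bar b,P^*)$ by changing its own bid, whichever minimizer the ISO then selects.

In the dynamic market, generator $i$ reacts to the mismatch $e_i:=P_i-S_i(b_i)$ between its setpoint and its preferred output. The law prescribed in~\cite{source} is $\tau_{bi}\dot b_i=e_i$ with a constant $\tau_{bi}>0$. (The projection used there is never active, since $e_i=P_i\ge0$ at $b_i=0$.) We fix instead bounds $0<\tau_i^-\le\tau_i^+$ and set
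\[
 Q_i:=(e_i-\tau_i^-\dot b_i)(\tau_i^+\dot b_i-e_i),\qquad \tau_i^\circ:=\sqrt{\tau_i^-\tau_i^+},\qquad \Delta_i:=\Big(\sqrt{\tau_i^+}-\sqrt{\tau_i^-}\Big)^2 .
\]

\begin{definition}[Admissible and variable-gain bids]
Let $b_i$ be locally absolutely continuous, with $b_i(0)\ge0$ and $\dot b_i$ locally square integrable. The bid is \emph{admissible with offset} $r_i\ge0$ if
\begin{itemize}
\item[(B1)] $\int_0^tQ_i\ge-r_i$ for all $t\ge0$, and
\item[(B2)] $\tau_i^+\dot b_i\ge P_i$ whenever $b_i<c_i$.
\end{itemize}
It is a \emph{variable-gain} bid if $\tau_i(t)\dot b_i=e_i$ for some measurable function $\tau_i(t)\in[\tau_i^-,\tau_i^+]$.
\end{definition}

Condition (B2) says that a generator raises a price at which it loses money on every unit. It implies $b_i(t)\ge\min\{b_i(t_0),c_i\}$ for $t\ge t_0$, so bids stay nonnegative.

A variable-gain bid satisfies $Q_i\ge0$ and is admissible with $r_i=0$. Nothing is assumed about how $\tau_i(t)$ is chosen. It may differ between upward and downward moves, and it may depend on the past, on the frequency or on the rivals' bids.

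Condition (B1) also permits moves against the current mismatch. An example is the \emph{moving-average rule}
\begin{equation}\label{eq:MA}
 \dot b_i=\frac{e_i}{\tau_i^+}+k_i\bar e_i,\qquad T\dot{\bar e}_i=e_i-\bar e_i,\qquad k_i:=\frac1{\tau_i^-}-\frac1{\tau_i^+},\quad T>0 .
\end{equation}
Here $\tau_i^+\dot b_i-e_i=\tau_i^+k_i\bar e_i$ and $e_i-\tau_i^-\dot b_i=\tau_i^-k_iT\dot{\bar e}_i$. Hence $Q_i$ is the derivative of $\frac12T(\tau_i^\circ k_i\bar e_i)^2$, and the rule is admissible with $r_i=\frac12T(\tau_i^\circ k_i\bar e_i(0))^2$ for as long as $b_i\ge c_i$.

\subsection{Paper objectives}

We look for an ISO update that steers the market and the network to an efficient bid, the optimal dispatch and zero frequency deviation for all admissible bids. As in~\cite{source}, the guarantee should hold for every tuning of the ISO's time constants and feedback gains. We then determine how far this update has to differ from that of~\cite{source}.

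\section{Efficient Nash equilibria}

The candidate limits of the bids form the box
\[
 \mathcal B:=\{b\ge0 : p^*\le b\le\nabla C(P^*)\}.
\]
Its $i$-th side is the single point $p_i^*>c_i$ if $i\in\Pc$, and is $[p_i^*,c_i]\cap\real_{\ge0}$ otherwise. We call a producer $i$ \emph{replaceable} if some feasible point $\hat P$ of~\eqref{eq:ED} is supported on $\Pc\setminus\{i\}$ and satisfies $\eta^{*T}(F-H\hat P)=0$. When $H$ is absent, this only asks for two producers, and the next result is then \cite[Proposition~IV.1]{source}.

\begin{proposition}[Efficiency of the bids in $\mathcal B$]\label{prop:nash}
Every $\bar b\in\mathcal B$ is efficient. If every producer is replaceable, then every $\bar b\in\mathcal B$ is an efficient Nash equilibrium.
\end{proposition}
\begin{proof}
The description of $\mathcal B$ gives $S_i(\bar b_i)=P_i^*$. For feasible $P$,
\[
 \bar b^TP=(\bar b-p^*)^TP+\eta^{*T}(F-HP)+\lambda^*\1^TP_d-\eta^{*T}F .
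\]
The first two terms are nonnegative and vanish at $P^*$, so $\bar b$ is efficient. They also vanish at each $\hat P$. If all producers are replaceable, there is therefore, for each $i\in[n]$, a minimizer with $P_i=0$. Consequently, if generator $i$ raises its bid, all minimizers have $P_i=0$ and it earns $-C_i(0)$. If it lowers its bid and is assigned $P_i$, it earns at most $\bar b_iP_i-C_i(P_i)$. Neither amount exceeds $\bar b_iP_i^*-C_i(P_i^*)$, because $P_i^*=S_i(\bar b_i)$.
\end{proof}

\section{Interconnection of uncertain bidding with power network dynamics}

We now present the ISO update, identify the equilibria of the closed loop and prove convergence.

\subsection{Price-bidding mechanism with anticipation}

With the nodal prices $p:=\1\lambda-H^T\eta$, the ISO runs
\begin{subequations}\label{eq:ISO}
\begin{align}
 \tau_g\dot P&=\big[p-(b+\alpha\dot b)+\rho\1\1^T(P_d-P)-\sigma^2\w\big]_P^+,\label{eq:ISO-P}\\
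 \tau_\lambda\dot\lambda&=\1^T(P_d-P),\\
 \tau_\eta\dot\eta&=[HP-F]_\eta^+ .
\end{align}
\end{subequations}
The \emph{ISO gains} are the positive diagonal matrices $\tau_g,\tau_\eta$ and the scalars $\tau_\lambda,\sigma>0$ and $\rho\ge0$. The matrix $\alpha=\diag(\alpha_1,\dots,\alpha_n)\ge0$ contains the \emph{anticipation horizons}. For $\alpha=0$ and $H$ absent, \eqref{eq:ISO} is the ISO update of~\cite{source}. The update of $\eta$ is the usual one~\cite{you}. The new term makes a price increase lower a positive setpoint at once, by $\alpha_i/\tau_{gi}$ per unit of price.

An \emph{admissible trajectory} is a locally absolutely continuous function $x=\col(\theta,\w,b,P,\lambda,\eta)$ on $[0,\infty)$ that satisfies \eqref{eq:swing}, \eqref{eq:ISO} and $P,\eta\ge0$, and whose bids are admissible. We write $r=\sum_ir_i$ for its total offset. It is a \emph{variable-gain trajectory} if all bids are variable-gain bids, in which case we take $r=0$. For given functions $\tau_i(t)$, the closed loop is a Lipschitz perturbation of a normal cone inclusion, so it has a unique trajectory from each initial state~\cite{brezis}.

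\subsection{Equilibrium analysis of the interconnected system}

We are interested in the set of secure \emph{efficient equilibria}
\[
 \X:=\{\col(\bar\theta,0,\bar b,P^*,\lambda^*,\eta^*):\bar b\in\mathcal B\}.
\]
The next result, which parallels \cite[Proposition~V.2]{source}, shows that neither anticipation nor the larger class of behaviors changes the equilibria.

\begin{proposition}[Secure equilibria are efficient]\label{prop:eq}
The constant admissible trajectories with $\theta\in(-\pi/2,\pi/2)^m$ are exactly the points of $\X$.
\end{proposition}
\begin{proof}
On a constant trajectory $Q_i=-e_i^2$, so (B1) gives $e=0$, that is, $0\le P\perp\nabla C(P)-b\ge0$. We have $\1^TP=\1^TP_d$ and $\w\in\real\1$, so summing the second equation in~\eqref{eq:swing} gives $\w=0$. Then~\eqref{eq:ISO} yields $0\le P\perp b-p\ge0$ and $0\le\eta\perp F-HP\ge0$. Thus $(P,\lambda,\eta)$ satisfies~\eqref{eq:KKT} and $b\in\mathcal B$. Finally, $D\Gamma(\Sin\theta-\Sin\bar\theta)=0$ and $\theta-\bar\theta\in\im D^T$ imply $(\theta-\bar\theta)^T\Gamma(\Sin\theta-\Sin\bar\theta)=0$, whence $\theta=\bar\theta$. The converse follows by substitution.
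\end{proof}

\begin{definition}[Robust stability]
The set $\X$ is \emph{robustly stable} if for each $\epsilon>0$ there is $\epsilon'>0$ such that every admissible trajectory with $\dist(x(0),\X)+r\le\epsilon'$ stays within distance $\epsilon$ of $\X$. It is \emph{robustly asymptotically stable} if $\epsilon'$ can be chosen so that each of these trajectories also converges to a point of $\X$.
\end{definition}

\subsection{Convergence analysis}

We first construct the Lyapunov function, since it determines the region of convergence. Let $\tilde\theta,\tilde P,\tilde\lambda,\tilde\eta,\tilde p$ be the deviations from $\bar\theta,P^*,\lambda^*,\eta^*,p^*$, and put $\tilde b:=b-p^*$ and $\tilde S_i:=S_i(b_i)-P_i^*$.

For the network we use the classical potential energy and the polytope of~\cite{vu},
\[
 W(\theta):=\sum_{k\in[m]}\gamma_k\int_{\bar\theta_k}^{\theta_k}(\sin\vartheta-\sin\bar\theta_k)\,d\vartheta,\qquad
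 \Theta:=\{\theta\in\im D^T:|\theta_k+\bar\theta_k|<\pi\text{ for all }k\}.
\]
Since $\sin\theta_k-\sin\bar\theta_k=2\cos\frac{\theta_k+\bar\theta_k}2\sin\frac{\tilde\theta_k}2$, the quotient $(\sin\theta_k-\sin\bar\theta_k)/\tilde\theta_k$ extends to a positive continuous function on $\Theta$. On compact subsets of $\Theta$ we therefore have
\begin{equation}\label{eq:W}
 |\tilde\theta|^2\lesssim W(\theta)\lesssim|\tilde\theta|^2,\qquad |\tilde\theta|^2\lesssim\tilde\theta^T\Gamma(\Sin\theta-\Sin\bar\theta).
\end{equation}
Each summand of $W$ is nonnegative on the closure of $\Theta$. Evaluating the $k$-th one at $\theta_k=\pm\pi-\bar\theta_k$ shows that, on the boundary of $\Theta$,
\[
 W\ge h^*:=\min_k\gamma_k\big(2\cos\bar\theta_k-(\pi-2|\bar\theta_k|)\sin|\bar\theta_k|\big)>0 .
\]

The supply curves are flat below $c_i$, so the bids have to be treated piece by piece. Define
\[
 u_i:=\max\{b_i,c_i\}-C_i'(P_i^*),\qquad w_i:=(\min\{c_i,p_i^*\}-b_i)_+,\qquad z_i:=(\min\{b_i,c_i\}-p_i^*)_+,
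\]
and $y_i:=u_i-w_i$. Inspection of the cases $i\in\Pc$ and $i\notin\Pc$ shows that $y_i$ is the signed distance from $b_i$ to the interval $[p_i^*,C_i'(P_i^*)]$, that $|u_i|\le|y_i|$ and $w_i\le|y_i|$, and that
\begin{equation}\label{eq:split}
 \tilde b_i=y_i+z_i,\qquad z_iP_i^*=0,\qquad u_i=C_i'(S_i(b_i))-C_i'(P_i^*).
\end{equation}
Let $G_i(b_i):=\int_{p_i^*}^{b_i}(S_i(\beta)-P_i^*)\,d\beta$. Strong convexity and the monotonicity of $S_i$ give
\begin{equation}\label{eq:G}
 |\tilde S_i|\lesssim|u_i|,\qquad 0\le G_i\le|\tilde S_i|\,|y_i| .
\end{equation}
Our Lyapunov function is the continuously differentiable function
\begin{equation}\label{eq:V}
\begin{aligned}
 V&:=W(\theta)+\tfrac12\w^TM\w+\sigma^{-2}\Big(\tfrac12\tau_\lambda\tilde\lambda^2+\tfrac12\tilde\eta^T\tau_\eta\tilde\eta+\sum_iV_i\Big),\\
 V_i&:=\tfrac12\tau_{gi}\tilde P_i^2+\alpha_iG_i(b_i)+\tfrac12\tau_i^\circ y_i^2+\tfrac12\tau_i^+w_i^2 .
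\end{aligned}
\end{equation}
For $h\in(0,h^*)$, the set $\Omega_h:=\{x:\theta\in\Theta,\ b,P,\eta\ge0,\ V(x)\le h\}$ is compact. By \eqref{eq:W} and \eqref{eq:G},
\begin{equation}\label{eq:dist}
 \dist(x,\X)^2\lesssim V(x)\lesssim\dist(x,\X)^2\qquad\text{on }\Omega_h .
\end{equation}
Finally, let $\ell_i(h):=\max\{C_i''(S_i(b_i)):x\in\Omega_h\}$. This quantity tends to $C_i''(P_i^*)$ as $h\to0$.

\begin{theorem}[Convergence for all admissible bids]\label{thm:main}
Fix any ISO gains and $h\in(0,h^*)$. Suppose that
\begin{equation}\label{eq:cond}
 \alpha_i>\tfrac14\ell_i(h)\Delta_i\qquad\text{for every } i \text{ with }\Delta_i>0 .
\end{equation}
Then there are constants $K_0,K,\kappa>0$ with the following properties.
\begin{itemize}
\item[(i)] Every admissible trajectory with $\theta(0)\in\Theta$ and $V(x(0))+K_0r<h$ stays in $\Omega_h$, satisfies $V(x(t))\le V(x(0))+K_0r$, and converges to a point $\bar x\in\X$.
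\item[(ii)] Every variable-gain trajectory with $\theta(0)\in\Theta$ and $V(x(0))<h$ satisfies
\[
 |x(t)-\bar x|\le K\exp(-\kappa t)\dist(x(0),\X)\qquad\text{for all }t\ge0 .
\]
\end{itemize}
In particular, if $\alpha_i>\alpha_i^*$ for every $i$ with $\Delta_i>0$, then $\X$ is robustly asymptotically stable for all ISO gains.
\end{theorem}

\begin{proof}
The closed loop is not autonomous, so the invariance principle used in~\cite{source} is not available. We derive a dissipation inequality and combine it with the integral estimate of Lemma~\ref{lem:int}. We write~\eqref{eq:ISO-P} as
\begin{equation}\label{eq:Pdot}
 \tau_{gi}\dot P_i=\psi_i-\tilde b_i-\alpha_i\dot b_i+\mu_i,\qquad \psi_i:=\tilde p_i-\rho\1^T\tilde P-\sigma^2\w_i,\qquad 0\le\mu_i\perp P_i\ge0,
\end{equation}
and we set $d_i:=e_i-\tau_i^\circ\dot b_i$. Expanding the product that defines $Q_i$ gives
\begin{equation}\label{eq:Q}
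 Q_i=\Delta_ie_i\dot b_i-d_i^2 .
\end{equation}

\textbf{Energy balance of a generator:} Let $x\in\Omega_h$. We drop the index $i$ and write $\ell=\ell_i(h)$. By \eqref{eq:split}, \eqref{eq:Pdot} and $\tilde P=e+\tilde S$,
\begin{align*}
 \dot V_i&=\tilde P(\psi-y-z-\alpha\dot b+\mu)+\alpha\tilde S\dot b+\tau^\circ y\dot b-\tau^+w\dot b\\
 &=\tilde P\psi-zP-P^*\mu-y\tilde S-yd-\alpha e\dot b-\tau^+w\dot b\\
 &=\tilde P\psi-zP-P^*\mu-(u\tilde S+ud+\alpha e\dot b)+w(\tilde S+d-\tau^+\dot b).
\end{align*}
If $w>0$, then $b<c$, so $\tilde S\le0$ and $e=P$. In that case (B2) gives
\[
 d-\tau^+\dot b=(P-\tau^+\dot b)-\tau^\circ\dot b\le-(\tau^\circ/\tau^+)P .
\]
Moving $b_i$ towards the interval $[p_i^*,C_i'(P_i^*)]$ does not increase $V$. Hence $C_i''\le\ell$ between $S_i(b_i)$ and $P_i^*$, and the last identity in~\eqref{eq:split} gives $u\tilde S\ge u^2/\ell$. Therefore
\begin{equation}\label{eq:Vi}
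 \dot V_i\le\tilde P\psi-zP-P^*\mu-\frac{\tau^\circ}{\tau^+}wP-N_i,\qquad N_i:=\frac{u^2}\ell+ud+\alpha e\dot b .
\end{equation}

\textbf{Use of the threshold:} For $\chi>0$ put $\beta:=\alpha-\chi\Delta$. Using~\eqref{eq:Q} and $e=d+\tau^\circ\dot b$, we complete the squares:
\[
 N_i-\chi Q_i=\frac1\ell\Big(u+\frac{\ell d}2\Big)^2+\beta\tau^\circ\Big(\dot b+\frac d{2\tau^\circ}\Big)^2+\Big(\chi-\frac\ell4-\frac\beta{4\tau^\circ}\Big)d^2 .
\]
If $\Delta>0$, then $\alpha/\Delta>\ell/4$ by~\eqref{eq:cond}. For $\chi$ slightly below $\alpha/\Delta$, both $\beta$ and the last coefficient are positive. If $\Delta=0$, then $\beta=\alpha\ge0$, and the last coefficient is positive for large $\chi$. In both cases we obtain $\chi_i>0$ such that
\begin{equation}\label{eq:N}
 u_i^2+d_i^2+\alpha_i\dot b_i^2\lesssim N_i-\chi_iQ_i .
\end{equation}

\textbf{Energy balance of the closed loop:} From \eqref{eq:swing} and \eqref{eq:ISO},
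\begin{align*}
 \ddt\big(W+\tfrac12\w^TM\w\big)&=-\w^TA\w+\w^T\tilde P,\\
 \ddt\big(\tfrac12\tau_\lambda\tilde\lambda^2+\tfrac12\tilde\eta^T\tau_\eta\tilde\eta\big)&\le-\tilde\lambda\1^T\tilde P+\tilde\eta^T(H\tilde P-s^*)=-\tilde p^T\tilde P-\eta^Ts^*,
\end{align*}
where we used $\tilde\eta^T[v]_\eta^+\le\tilde\eta^Tv$ for all $v$, and $\eta^{*T}s^*=0$. When these relations are combined with~\eqref{eq:Vi}, the terms $\w^T\tilde P$ and $\tilde p^T\tilde P$ cancel, which leaves
\begin{equation}\label{eq:balance}
 \sigma^2\dot V\le-\sigma^2\w^TA\w-\rho(\1^T\tilde P)^2-\eta^Ts^*-\sum_i\Big(z_iP_i+P_i^*\mu_i+\frac{\tau_i^\circ}{\tau_i^+}w_iP_i+N_i\Big).
\end{equation}
Define the following sum of nonnegative terms:
\begin{equation}\label{eq:D}
 \Dc:=|\w|^2+\rho(\1^T\tilde P)^2+\eta^Ts^*+\sum_i\big(u_i^2+d_i^2+\alpha_i\dot b_i^2+(z_i+w_i)P_i+P_i^*\mu_i\big).
\end{equation}
By~\eqref{eq:N}, there is $\kappa_0\in(0,1]$ such that, as long as $x\in\Omega_h$,
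\begin{equation}\label{eq:diss}
 \dot V\le-\kappa_0\Dc-\sigma^{-2}\sum_i\chi_iQ_i .
\end{equation}

\textbf{Confinement to $\Omega_h$:} Let $K_0:=\sigma^{-2}\max_i\chi_i$ and consider a trajectory as in (i). As long as it remains in $\Omega_h$, \eqref{eq:diss} and (B1) give
\begin{equation}\label{eq:int}
 V(x(t))+\kappa_0\int_0^t\Dc\le V(x(0))+K_0r<h .
\end{equation}
A trajectory can leave $\Omega_h$ only through a point with $V=h$. Hence~\eqref{eq:int} holds for all $t\ge0$.

\textbf{Convergence to a point:} By~\eqref{eq:int} and Lemma~\ref{lem:int}, $V$ and $|\dot b|^2$ are integrable on $[0,\infty)$. Since $e_i^2=(\tilde P_i-\tilde S_i)^2\lesssim V$, each $Q_i$ is integrable as well. By~\eqref{eq:diss}, $\dot V$ is bounded above by an integrable function, so $V$ has a limit. This limit is zero because $V$ is integrable. Thus all components of $x$ converge, except possibly the bids $b_i$ with $i\notin\Pc$. If such a bid stays below $c_i$, it is nondecreasing by (B2) and so converges. Otherwise it stays in $[c_i,\infty)$ from some time on, and then $b_i-c_i=u_i\to0$. This proves (i).

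\textbf{Exponential rate:} On a variable-gain trajectory $Q_i\ge0$, so $\dot V\le-\kappa_0\Dc$ and $V$ is nonincreasing. We argue as in Datko's theorem~\cite{datko}. Lemma~\ref{lem:int} on $[t,t+T]$, with $E=V(x(t))/\kappa_0$, gives
\[
 T\,V(x(t+T))\le\int_t^{t+T}V\le K_2V(x(t)),
\]
where $K_2$ does not depend on $t$, $T$ or the trajectory. Hence $V$ is at least halved over every interval of length $2K_2$. Since $|\dot b_i|\le|e_i|/\tau_i^-\lesssim\sqrt V$, the bids approach their limits at the exponential rate obtained for $\sqrt V$. With~\eqref{eq:dist} this proves (ii).

For the last assertion, note that $\alpha_i>\alpha_i^*$ implies~\eqref{eq:cond} for small $h$, and apply (i) and~\eqref{eq:dist}.
\end{proof}

By Proposition~\ref{prop:nash}, the limit bid is efficient, and it is a Nash equilibrium if the producers are replaceable.

\begin{remark}[The original mechanism]
Take $H$ absent, $\tau_i^-=\tau_i^+=\tau_{bi}$ and $\alpha=0$. The variable-gain trajectories are then the solutions of the closed loop of~\cite{source}, $\X$ is the set considered there, and~\eqref{eq:cond} is void. So Theorem~\ref{thm:main} contains \cite[Theorem~V.3]{source}. It shows moreover that every solution with $\theta(0)\in\Theta$ and $V(x(0))<h^*$ converges exponentially, even if $\rho=0$. \oprocend
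\end{remark}

\begin{remark}[Arbitrary initial bids and prices]
Suppose that $C_i''\le L_i$ and $\alpha_i>L_i\Delta_i/4$ whenever $\Delta_i>0$. Then~\eqref{eq:cond} holds for all $h$ and all ISO gains. Consider a compact set of initial states on which $\theta\in\Theta$ and $W+\frac12\w^TM\w<h^*$. By~\eqref{eq:V}, there is $h<h^*$ such that $V<h$ on this set for all large $\sigma$. Variable-gain trajectories starting there converge exponentially, however far the market variables are from equilibrium. \oprocend
\end{remark}

\subsection{Convergence without knowledge of private data}

To apply Theorem~\ref{thm:main}, the ISO needs an upper bound on $\alpha_i^*$. The next result removes this requirement for variable-gain bids.

\begin{theorem}[A universal horizon]\label{thm:schedule}
Fix any ISO gains and $\alpha_0>0$, and let all horizons in~\eqref{eq:ISO-P} equal $\alpha(t)=\alpha_0\log(2+t)$. For all costs and bounds $\tau_i^\pm$ that meet the standing assumptions, there are $\epsilon,K,\kappa>0$ such that every variable-gain trajectory with $\dist(x(0),\X)\le\epsilon$ converges to a point $\bar x\in\X$, and
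\[
 |x(t)-\bar x|\le K\exp\Big(-\frac{\kappa t}{\log(2+t)}\Big)\dist(x(0),\X)\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}
Fix $h\in(0,h^*)$. Let $\Omega_h^0$ be the set $\Omega_h$ for $\alpha=0$, and let $\ell_i$ be the corresponding value of $\ell_i(h)$. Let $V(t)$ denote~\eqref{eq:V} evaluated with $\alpha(t)$. We work on the maximal initial time interval on which $x\in\Omega_h^0$. There, \eqref{eq:balance} holds with the extra term $\dot\alpha\sum_iG_i\le\sigma^2(\dot\alpha/\alpha)V$ on the right.

For variable-gain bids we have $e_i\dot b_i\ge\tau_i^-\dot b_i^2$, $|d_i|\lesssim|e_i|$ and, by~\eqref{eq:Q}, $d_i^2\le\Delta_ie_i\dot b_i$. Hence $-N_i\le|u_id_i|\lesssim V$, and so $\dot V\lesssim V$. Moreover, once $\alpha\ge\ell_i\Delta_i$,
\[
 N_i\ge\Big(\frac{u_i^2}{\ell_i}+u_id_i+\frac{\ell_i}2d_i^2\Big)+\frac{\tau_i^-}2\alpha\dot b_i^2 ,
\]
and the form in parentheses is positive definite. Thus there are $t_1$ and $\kappa_0>0$ such that $\alpha\ge1$ and $\ddt(V/\alpha)\le-\kappa_0\Dc/\alpha$ for $t\ge t_1$.

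Let $J=[t,t+T]$ with $t\ge t_1$ and $\alpha(t+T)\le2\alpha(t)$. Then $\frac12V(t+T)\le V\le2V(t)$ on $J$, and $\kappa_0\int_J\Dc\le2V(t)$. Lemma~\ref{lem:int} with $a=2\alpha(t)$ gives $T\,V(t+T)\le K_2\alpha(t)V(t)$ for a constant $K_2$. After increasing $t_1$, the choice $T=2K_2\alpha(t)$ satisfies $\alpha(t+T)\le2\alpha(t)$ for all $t\ge t_1$. Therefore
\[
 V\big(t+2K_2\alpha(t)\big)\le\tfrac12V(t)\qquad\text{for }t\ge t_1 .
\]
At least $(t-t_1)/(2K_2\alpha(t))-1$ such steps are completed between $t_1$ and $t$. On $[0,t_1]$, Gronwall's inequality gives $V\lesssim V(0)$. Altogether $V(t)\lesssim V(0)\exp(-4\kappa t/\log(2+t))$ for some $\kappa>0$.

For small $\epsilon$ this keeps $V$ below $h$, so the trajectory never leaves $\Omega_h^0$. The claim follows from $\dist(x,\X)\lesssim\sqrt V$ and by integrating $|\dot b|\lesssim\sqrt V$ over $[t,\infty)$, using that $t/\log(2+t)$ is increasing.
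\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

We now show that at a producer the threshold~\eqref{eq:threshold} cannot be lowered, and that the derivative in~\eqref{eq:ISO-P} cannot be traded for a proper filter. The network and the costs are given. We choose only the ISO gains and the bidding behavior.

\begin{theorem}[Instability below the threshold]\label{thm:sharp}
Assume strict complementarity, let $j\in\Pc$ with $\Delta_j>0$, and let the constant horizons $\alpha_i$, $i\ne j$, be arbitrary. In each of the following cases there are positive ISO gains for which $\X$ is not robustly stable, even if all generators other than $j$ use constant gains.
\begin{itemize}
\item[(i)] $\alpha_j<\alpha_j^*$. Instability is caused by a moving-average rule~\eqref{eq:MA}.
\item[(ii)] The signal $b_j+\alpha_j\dot b_j$ in~\eqref{eq:ISO-P} is replaced by the output of a filter driven by $b_j$, whose transfer function $\Phi$ is real rational, proper and stable with $\Phi(0)=1$. Here the state of a minimal realization of $\Phi$ is appended to $x$, and its equilibrium value to the points of $\X$.
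\item[(iii)] $\alpha_j<\alpha_j^*/4$. Instability is caused by a variable-gain bid with a periodic $\tau_j(t)\in\{\tau_j^-,\tau_j^+\}$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Reduction to a smooth system:} Start with $(b_i,P_i)=(c_i,0)$ for $i\notin\Pc$ and with $\eta_k=0$ for the nonbinding rows. While $x$ is near $\X$, strict complementarity implies that these variables remain constant and that the other projections are inactive. Condition (B2) is then void. The remaining variables obey a differential equation that is continuously differentiable in the state, and their distance to its equilibrium is $\dist(x,\X)$.

It suffices to make the linearization of this equation have an eigenvalue with positive real part or, in case (iii), a Floquet multiplier outside the unit circle. Indeed, by Lyapunov's indirect method~\cite{khalil}, applied in case (iii) to the period map, there are then solutions that start arbitrarily close to the equilibrium and leave a fixed neighborhood of it. Under~\eqref{eq:MA}, the offset $r_j$ tends to zero with $\bar e_j(0)$, and $\bar e_j$ stays small as long as $x$ is close to $\X$. So it is $x$ that moves away from $\X$. Afterwards the solution can be continued as an admissible trajectory by using constant gains.

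The linearization depends continuously on $\rho$, $\sigma$, $\tau_\lambda^{-1}$, $\tau_\eta^{-1}$ and $\tau_g^{-1}$, including at zero, and the required spectral property is open. We may therefore set $\rho=\sigma=0$, $\tau_\eta^{-1}=0$, and $\tau_{gi}^{-1}=0$ for $i\neq j$. The linearization is then block triangular. The variables $\eta$ and $P_i$, $i\ne j$, are constant, while $\theta$, $\w$ and $b_i$, $i\ne j$, do not act on $\lambda$ or on generator $j$. We drop the index $j$, write $\ell=C_j''(P_j^*)$, and put $\Phi(s)=1+\alpha s$ in cases (i) and (iii). The remaining diagonal block consists of the bidding rule together with
\begin{equation}\label{eq:block}
 e=\tilde P-\tilde b/\ell,\qquad \tau_g\dot{\tilde P}=\tilde\lambda-\Phi\big(\ddt\big)\tilde b,\qquad \dot{\tilde\lambda}=-\tau_\lambda^{-1}\tilde P .
\end{equation}

\textbf{Tuning to a resonance:} Suppose that the bidding rule is linear and time-invariant, with $e=s\hat\tau(s)\tilde b$ in the Laplace domain. Put $Y(s):=1/\ell+s\hat\tau(s)$ and $Z:=\Phi/Y$. We claim that it suffices to find $\xi>0$ with $Y(\iu\xi)\ne0$ and $\Rea Z(\iu\xi)<0$. Indeed, for small $\epsilon>0$, the number $s_0=\epsilon+\iu\xi$ is an eigenvalue of the block if
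\[
 \tau_gs_0+\frac1{\tau_\lambda s_0}+Z(s_0)=0 .
\]
With $a_1=\tau_g$ and $a_2=1/(\tau_\lambda|s_0|^2)$, this equation reads
\[
 a_1+a_2=-\Rea Z(s_0)/\epsilon,\qquad a_1-a_2=-\Ima Z(s_0)/\xi .
\]
As $\epsilon\downarrow0$, the first right-hand side tends to $+\infty$ and the second stays bounded. So the solution has $a_1,a_2>0$ for small $\epsilon$, which proves the claim.

\textbf{Case (i):} For the rule~\eqref{eq:MA},
\[
 \hat\tau(s)=\frac{\tau^-\tau^+(1+Ts)}{\tau^++\tau^-Ts}.
\]
For fixed $\xi>0$ and $T$ ranging over $(0,\infty)$, the point $\hat\tau(\iu\xi)$ traces the upper semicircle with diameter $[\tau^-,\tau^+]$. Choose $T$ such that its real part is $\tau^\circ$. Its imaginary part is then $\sqrt{(\tau^\circ-\tau^-)(\tau^+-\tau^\circ)}=\sqrt{\tau^\circ\Delta}$, so that
\begin{equation}\label{eq:Y}
 Y(\iu\xi)=1/\ell-\xi\sqrt{\tau^\circ\Delta}+\iu\xi\tau^\circ\neq0 .
\end{equation}
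For $\xi=2/(\ell\sqrt{\tau^\circ\Delta})$ we obtain
\[
 |Y(\iu\xi)|^2\Rea Z(\iu\xi)=-\frac1\ell+\alpha\xi^2\tau^\circ=\frac1\ell\Big(\frac\alpha{\alpha^*}-1\Big)<0 .
\]

\textbf{Case (ii):} If $\Phi(\infty)>0$, we use~\eqref{eq:Y} again. As $\xi\to\infty$, we have $\Phi(\iu\xi)=\Phi(\infty)+O(1/\xi)$, and hence $|Y(\iu\xi)|^2\Rea Z(\iu\xi)=-\Phi(\infty)\xi\sqrt{\tau^\circ\Delta}+O(1)$. This is negative for large $\xi$.

If $\Phi(\infty)\le0$, we take the constant gain $\hat\tau=\tau^+$. Then $Z$ is analytic in the closed right half-plane and behaves at infinity like $a_0s^{-k}$, with $a_0\neq0$ and either $k\ge2$, or $k=1$ and $a_0<0$. Thus $\Rea Z$ takes negative values in the right half-plane. By the minimum principle it does so on the imaginary axis, and by symmetry and continuity at some $\iu\xi$ with $\xi>0$.

\textbf{Case (iii):} Here we also set $\tau_\lambda^{-1}=0$, which removes $\tilde\lambda$ from the diagonal block. Let a prime denote the derivative with respect to $t/\sqrt{\tau_g}$, and put $v:=\sqrt{\tau_g}\,e$. Then \eqref{eq:block} and the rule $\tau(t)\dot b=e$ become
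\[
 \tau\tilde b'=v,\qquad v'=-\tilde b-\zeta\tilde b',\qquad \zeta:=\frac\alpha{\sqrt{\tau_g}}+\frac{\sqrt{\tau_g}}\ell .
\]
The infimum of $\zeta$ over $\tau_g>0$ is $2\sqrt{\alpha/\ell}$. Since $\alpha<\ell\Delta/16$, we can choose $\tau_g$ with $2\zeta<\sqrt{\tau^+}-\sqrt{\tau^-}$. While $\tau$ is constant, the system is a damped oscillator, and $R:=(v^2+\tau\tilde b^2)^{1/2}$ satisfies $RR'=-\zeta v\tilde b'$. Hence $|R'|\le\zeta|\tilde b'|$.

We now use the classical square-wave construction of parametric resonance. Start at $(\tilde b,v)=(0,1)$ and apply $\tau=\tau^-$ until $v$ first vanishes. This occurs in finite time, since $\tilde b$ increases initially and tends to zero. Meanwhile $\tilde b$ increases to some $b^\sharp>0$, so $\sqrt{\tau^-}\,b^\sharp\ge1-\zeta b^\sharp$. Next apply $\tau=\tau^+$ until $\tilde b$ first vanishes. This occurs in finite time because $\zeta<2\sqrt{\tau^+}$, and $\tilde b$ decreases until then. The final state is $(0,-\varrho)$ with
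\[
 \varrho\ge\big(\sqrt{\tau^+}-\zeta\big)b^\sharp\ge\frac{\sqrt{\tau^+}-\zeta}{\sqrt{\tau^-}+\zeta}>1 .
\]
Repeating the two time intervals periodically gives the Floquet multiplier $-\varrho$.
\end{proof}

\begin{remark}[Scope of the converse]
Case (iii) applies to the mechanism of~\cite{source}, where $\alpha_j=0$, for every ratio $\tau_j^+/\tau_j^->1$. The threshold concerns stability for all ISO gains, and a particular tuning may need less anticipation. We do not decide the boundary case $\alpha_j=\alpha_j^*$, and we do not claim necessity at generators outside $\Pc$. If only variable-gain bids are allowed, our results place the critical horizon of a producer between $\alpha_j^*/4$ and $\alpha_j^*$. \oprocend
\end{remark}

\section{Conclusions}

We have extended the convergence theorem of~\cite{source} from one prescribed bid update to a class of behaviors with varying gains and memory. For a secure and regular optimal dispatch, local convergence holds for all ISO gains once the bids are extrapolated beyond the horizon~\eqref{eq:threshold}. Under strict complementarity, no horizon below this value has that property at a producer. For variable-gain bids the convergence is exponential, and a slowly growing horizon frees the ISO from knowing any private data at a logarithmic cost in the exponent. Open problems include the exact threshold for variable-gain bids alone, bidders who may pause, and networks with losses or turbine-governor dynamics.

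\appendix

The dissipation $\Dc$ in~\eqref{eq:D} does not directly bound the errors in the angles and prices, nor, when $\alpha=0$, those in the setpoints. The following lemma recovers them in the integral sense. Cross terms are used for a similar purpose in~\cite{hybrid} for the dynamics without projections. The truncated cross term for the generators outside $\Pc$ is what allows us to do without strict complementarity. Recall that $\Omega_h^0\supset\Omega_h$ denotes the set $\Omega_h$ for $\alpha=0$.

\begin{lemma}[Integral estimate]\label{lem:int}
Fix the ISO gains and $h\in(0,h^*)$. There is a constant $K_1$ with the following property. Let $J$ be a compact interval, let $a\ge1$, and let the horizons, which may depend on time, satisfy $0\le\alpha_i\le a$ on $J$. If an admissible trajectory satisfies $x\in\Omega_h^0$ and $V\le E$ on $J$, and $\int_J\Dc\le E$, then
\[
 \int_J\big(V+|\dot b|^2\big)\le K_1aE .
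\]
\end{lemma}

\begin{proof}
Here $\|\cdot\|$ is the norm of $L^2(J)$, and implied constants do not depend on $J$, $a$, $E$ or the horizons. The state is bounded on $\Omega_h^0$, and $\dist(x,\X)^2\lesssim E$ on $J$. Each cross term differentiated below is bounded by a multiple of $\dist(x,\X)^2$, so its boundary values contribute at most a multiple of $E$.

\textbf{Direct bounds:} Put $f_i:=-\alpha_i\dot b_i-\rho\1^T\tilde P-\sigma^2\w_i$ and $g_i:=\tilde S_i+d_i$. Then
\begin{equation}\label{eq:fg}
 \tau_{gi}\dot P_i=\tilde p_i-\tilde b_i+f_i+\mu_i,\qquad \tau_i^\circ\dot b_i=\tilde P_i-g_i .
\end{equation}
By \eqref{eq:G} and \eqref{eq:D},
\[
 \|\w\|^2+\|u\|^2+\|g\|^2\lesssim E,\qquad \|f\|^2\lesssim aE .
\]
For a nonbinding row, $\eta_k^*=0$ and $\eta_k$ is bounded, so $\|\tilde\eta_k\|^2\lesssim\int_J\eta_ks_k^*\le E$. For $i\in\Pc$ we have $\int_J\mu_i\lesssim E$. For such $i$ we also have $|\tilde b_i|=|y_i|\lesssim|u_i|$. Indeed, $\tilde b_i=u_i$ if $b_i\ge c_i$, while otherwise $|u_i|=p_i^*-c_i>0$ and $|\tilde b_i|\le p_i^*$.

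\textbf{Producers:} Let $i\in\Pc$. By~\eqref{eq:fg},
\[
 \ddt\big(\tau_i^\circ\tau_{gi}\tilde b_i\tilde P_i\big)=\tau_{gi}\tilde P_i(\tilde P_i-g_i)+\tau_i^\circ\tilde b_i(\tilde p_i-\tilde b_i+f_i+\mu_i).
\]
We integrate and use $\|\tilde b_i\|^2\lesssim E$ and $\int_J|\tilde b_i|\mu_i\lesssim E$. The inequalities of Cauchy--Schwarz and Young give
\begin{equation}\label{eq:prod}
 \|\tilde P_i\|^2\lesssim aE+\sqrt E\,\|\tilde p\|,\qquad i\in\Pc .
\end{equation}

\textbf{Other generators:} Let $i\notin\Pc$, so that $\tilde P_i=P_i\ge0$. Consider the absolutely continuous function $\phi_i:=\max\{-P_i,\min\{\tilde b_i,P_i\}\}$. Almost everywhere, $\dot\phi_i=\dot b_i$ on the set $J_i:=\{t\in J:|\tilde b_i|<P_i\}$, and $|\dot\phi_i|=|\dot P_i|$ on its complement. Moreover $|\phi_i|\le P_i$, and $P_i\mu_i=0$ implies $\tau_{gi}P_i|\dot P_i|\le P_i(|\tilde p_i|+|\tilde b_i|+|f_i|)$. With $\mathbf 1_{J_i}$ the indicator function of $J_i$, we get
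\[
 \ddt(\phi_iP_i)\ge\frac{\mathbf 1_{J_i}}{\tau_i^\circ}P_i(P_i-g_i)-\frac2{\tau_{gi}}P_i\big(|\tilde p_i|+|\tilde b_i|+|f_i|\big).
\]
Outside $J_i$ we have $P_i^2\le P_i|\tilde b_i|$. By \eqref{eq:split} and \eqref{eq:D}, $\int_JP_i|\tilde b_i|\le E+\|P_i\|\,\|u_i\|$. Integration therefore yields
\[
 \|P_i\|^2\lesssim E+\|P_i\|\big(\|g\|+\|u\|+\|f\|+\|\tilde p\|\big),
\]
and thus $\|P_i\|^2\lesssim aE+\|\tilde p\|^2$. By~\eqref{eq:fg}, the same bound holds for $\|\dot b_i\|^2$. Next, $|\dot w_i|\le|\dot b_i|$, $\mu_i\ge0$, and $\tilde b_i=-w_i$ wherever $w_i>0$. Hence
\[
 \ddt(\tau_{gi}w_iP_i)\ge w_i^2-w_i\big(|\tilde p_i|+|f_i|\big)-\tau_{gi}|\dot b_i|P_i .
\]
Integrating once more, we conclude that
\begin{equation}\label{eq:idle}
 \|\tilde P_i\|^2+\|w_i\|^2\lesssim aE+\|\tilde p\|^2,\qquad i\notin\Pc .
\end{equation}

\textbf{Prices:} Let $\nu$ collect $\tilde\lambda$ and the $\tilde\eta_k$ of the binding rows. Let $B$ be the matrix formed by $\1^T$ and the corresponding rows $-H_k$, restricted to the columns in $\Pc$. By Assumption~\ref{ass}(ii), $|\nu|\lesssim|B^T\nu|$. By~\eqref{eq:ISO}, $|\dot\nu|\lesssim|\tilde P|$. The direct bounds give $\|\tilde p\|\lesssim\|\nu\|+\sqrt E$. They also show that the components of~\eqref{eq:fg} in $\Pc$ take the form
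\[
 (\tau_g\dot P)_\Pc=B^T\nu+\hat f+\mu_\Pc,\qquad \|\hat f\|^2\lesssim aE .
\]
Therefore
\[
 \ddt\big(\nu^TB(\tau_g\tilde P)_\Pc\big)=|B^T\nu|^2+\nu^TB(\hat f+\mu_\Pc)+\dot\nu^TB(\tau_g\tilde P)_\Pc .
\]
As $\nu$ is bounded and $\int_J|\mu_\Pc|\lesssim E$, integration gives $\|\nu\|^2\lesssim aE+\|\tilde P\|\,\|\tilde P_\Pc\|$. We may assume $E>0$, since the case $E=0$ follows by taking a limit. By \eqref{eq:prod} and \eqref{eq:idle}, the finite number $X:=\|\nu\|/\sqrt{aE}$ satisfies
\[
 X^2\lesssim1+(1+X)^{3/2},
\]
so $X\lesssim1$. Returning to \eqref{eq:fg}--\eqref{eq:idle}, and using $w_i\le|y_i|\lesssim|u_i|$ for $i\in\Pc$, we obtain
\[
 \|\tilde\lambda\|^2+\|\tilde\eta\|^2+\|\tilde P\|^2+\|w\|^2+\|\dot b\|^2\lesssim aE .
\]

\textbf{Angles:} Let $\tilde\delta:=(D^T)^\dagger\tilde\theta$, where $\dagger$ denotes the pseudoinverse. Then $D^T\tilde\delta=\tilde\theta$ and $|\dot{\tilde\delta}|\le|\w|$. By~\eqref{eq:swing},
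\[
 \ddt\big(\tilde\delta^TM\w\big)=\dot{\tilde\delta}^TM\w-\tilde\theta^T\Gamma(\Sin\theta-\Sin\bar\theta)+\tilde\delta^T(\tilde P-A\w).
\]
Integration and~\eqref{eq:W} give $\|\tilde\theta\|^2\lesssim aE$.

\textbf{Conclusion:} By~\eqref{eq:G}, $G_i\lesssim|u_i||y_i|$. This is at most a multiple of $u_i^2$, because $|y_i|\lesssim|u_i|$ for $i\in\Pc$, while for $i\notin\Pc$ we have $y_i=u_i$ whenever $u_i\ne0$. Hence
\[
 V\lesssim|\tilde\theta|^2+|\w|^2+\tilde\lambda^2+|\tilde\eta|^2+|\tilde P|^2+|w|^2+a|u|^2 ,
\]
and the integral over $J$ of each term on the right has been bounded by a multiple of $aE$.
\end{proof}

\end{document}
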